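# Smooth quasi-optimal low-rank approximation of time-dependent matrices: $k$ derivatives cost $k$ times the rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A(t)$ be a matrix that depends on one real parameter and has a bounded $k$th derivative. We construct an approximation $Y(t)$ of rank at most $kr$ whose Frobenius error is, at every $t$, at most $C_k$ times that of the best rank-$r$ approximation, and whose $k$th derivative is bounded by $C_k$ times the bound for $A$. The constant depends only on $k$, and nothing is assumed about the singular values. The rank $kr$ cannot be lowered to $kr-1$. For $k=1$ the error factor can be any $1+\delta$, and $Y(t)$ can be determined from the past of $A$, with speed $O(1/\delta)$ times that of $A$. This order is optimal. Up to an additive tolerance, a randomized variant achieves the same from products of $A(0)$ and $\dot A(t)$ with thin matrices.

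## 1. Introduction

Large time-dependent matrices are routinely replaced by matrices of low rank. One would like the replacement to be nearly as accurate as the rank allows and nearly as smooth as the data. For $A(t)\in\mathbb R^{m\times n}$, $0\le t\le T$, the benchmark for accuracy is

$$d(t)=\min\{\|Z-A(t)\| : Z\in\mathcal M_{\le r}\},\tag{1.1}$$

where $\mathcal M_{\le r}$ is the set of matrices of rank at most $r$. The minimum is attained by a truncated singular value decomposition (SVD) $X(t)$. This matrix can jump when the $r$th and $(r+1)$st singular values cross, and can have arbitrarily large derivatives when they nearly do.

The dynamical low-rank approximation of Koch and Lubich [14] is instead defined by

$$\dot Y=\Pi_Y\dot A,\tag{1.2}$$

where $\Pi_Y$ projects orthogonally onto the tangent space of the rank-$r$ manifold at $Y$. It satisfies $\|\dot Y\|\le\|\dot A\|$, but it need not stay accurate. For $\operatorname{diag}(e^{-t},e^t)$ it follows the wrong branch after the crossing. The error bounds of [14] start from the assumption that an accurate and smooth low-rank curve exists, and they also involve a lower bound on its singular values.

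We determine at which rank such a curve always exists. We ask for $Y$ with

$$\|Y(t)-A(t)\|\le C\,d(t)\ \text{ for all }t,\qquad \|Y^{(k)}\|_\infty\le C\,\|A^{(k)}\|_\infty,\tag{1.3}$$

where $C$ does not depend on $A$. The results are as follows.

(a) For every $k\ge1$, (1.3) has a solution of rank at most $kr$, with $C$ depending only on $k$ (Theorem 5.1). The construction uses the whole curve $A$.

(b) If $m,n\ge kr$, no constant works at rank $kr-1$. This remains so if $d(t)$ is replaced by $\max d$ and $\|A^{(k)}\|_\infty$ by the full $C^k$ norm (Propositions 3.2 and 3.3).

(c) For $k=1$ no increase of the rank is needed, and the error factor can be any $1+\delta$. The approximation is *causal*, meaning that $Y(t)$ depends only on $A$ on $[0,t]$, and $\|\dot Y\|\le130\,\delta^{-1}\|\dot A\|$ almost everywhere for $0<\delta\le1$ (Theorem 5.2). The order $\delta^{-1}$ is optimal (Proposition 3.1).

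(d) Like (1.2), the method in (c) can be run on increments alone. Given a bound on $\dot A$ and an additive tolerance, it suffices to multiply $A(0)$ and $\dot A$ by Gaussian matrices with $O(r/\delta^2)$ columns, plus logarithmically many. The bounds then hold with high probability (Theorem 5.3).

By (b), no method working at a rank below $kr$ can be both quasi-optimal and $k$ times differentiable with bounds in terms of the data, whatever equations of motion it uses.

The closest earlier results are of several kinds. The differential equation for the truncated SVD [9] needs a gap. Smooth SVDs [3, 6] give up the ordering of the singular values at crossings, and have no uniform derivative bounds near them. Franco [10] studies measurability of best approximations, and their continuity when they are unique. The error bounds for the projector-splitting integrator [13, 17] tolerate small singular values, but assume a nearly tangential vector field or a splitting of $A$ into a low-rank curve and a small remainder with small derivative. The methods of [2, 7] control ranks and errors for differential equations, and Kressner and Lam [15] obtain probabilistic error bounds at an oversampled rank from one sketch for all $t$. These works do not address the second inequality in (1.3). Woodruff and Zhou [20] bound the total change of a $(1+\delta)$-optimal subspace when rows arrive one at a time. Recomputing an SVD only after a relative change of order $\delta$, as we do in (c), is an idea used there.

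Concerning (a), splines with low-rank coefficients on a uniform grid readily give rank $(k+1)r$ and an error of order $\max d$. The new points are the bound by $d(t)$ at each $t$, the factor $k$, and its necessity. The pointwise bound is an extension problem of Whitney type [19] with variable tolerance, for which Fefferman [8] constructed scalar extension operators that use a bounded number of data at each point. We need the exact number in one variable, and obtain it from a banded version of weighted Fekete points.

Section 2 constructs short paths of low-rank matrices. Section 3 gives three examples, which prove the lower bounds. Section 4 selects the interpolation nodes, and section 5 contains the approximation theorems. Section 6 treats a stabilized form of (1.2), causal approximation for $k\ge2$, structured matrices and tensors, and differential equations.

*Notation.* We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_\infty$ for the essential supremum in time of the Frobenius norm. The space $W^{k,\infty}$ consists of the functions with a Lipschitz continuous $(k-1)$st derivative. We assume $1\le r\le\min(m,n)$ and put $P^\perp=I-P$ for an orthogonal projection $P$. Constants $C_k$ depend only on $k$ and may change from line to line. For divided differences at distinct points we use

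$$f[s_0,\dots,s_k]=\sum_i\frac{f(s_i)}{\prod_{j\ne i}(s_i-s_j)},\qquad \|f[s_0,\dots,s_k]\|\le\frac{\|f^{(k)}\|_\infty}{k!}.\tag{1.4}$$

The error of polynomial interpolation at $s_1,\dots,s_k$ is $f[t,s_1,\dots,s_k]\prod_j(t-s_j)$.

## 2. Short paths of low-rank matrices

### 2.1. Rotation of a subspace

Let $P_0,P_1$ be orthogonal projections of rank $r$ with principal angles $\varphi_i\in[0,\pi/2]$. There are an orthonormal basis $u_i$ of the range of $P_1$ and, for $\varphi_i>0$, orthonormal vectors $v_i$ in its complement such that the vectors

$$u_i(\theta)=\cos((1-\theta)\varphi_i)\,u_i+\sin((1-\theta)\varphi_i)\,v_i$$

span the range of $P_0$ at $\theta=0$. Let $P(\theta)$, $0\le\theta\le1$, be the orthogonal projection onto their span. This is a Grassmann geodesic from $P_0$ to $P_1$.

**Lemma 2.1.** *For $j\ge1$ and every matrix $Z$, we have $\|P^{(j)}(\theta)\|_2\le\pi^j$ and*

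$$\|P^{(j)}(\theta)Z\|\le\tfrac12\pi^j\big(\|P_0^\perp Z\|^2+\|P_1^\perp Z\|^2\big)^{1/2}.$$

*Proof.* The planes spanned by $u_i,v_i$ are mutually orthogonal and invariant under $P(\theta)$, which is constant on their complement. In the $i$th plane, $P^{(j)}(\theta)$ is $\frac12(2\varphi_i)^j$ times a reflection. This gives the first bound. In the same plane, $P_0^\perp+P_1^\perp$ has the eigenvalues $1\pm\cos\varphi_i\ge4\varphi_i^2/\pi^2$. Hence $P^{(j)}(\theta)^2\le\frac14\pi^{2j}(P_0^\perp+P_1^\perp)$ in the semidefinite order, which gives the second bound. ∎

### 2.2. Connecting paths and descent paths

Two points of $\mathcal M_{\le r}$ are known to be joined in $\mathcal M_{\le r}$ by a path whose length is comparable to their distance [12]. We need the same control of all derivatives.

**Lemma 2.2.** *Any $B_0,B_1\in\mathcal M_{\le r}$ are joined by a $C^\infty$ path $B:[0,1]\to\mathcal M_{\le r}$ with $\|B^{(j)}(\theta)\|\le j\pi^j\|B_1-B_0\|$ for $j\ge1$.*

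*Proof.* Choose $P_0,P_1$ of rank $r$ with $P_0B_0=B_0$ and $P_1B_1=B_1$. Put $\Delta=B_1-B_0$, $Z=B_0+\theta\Delta$, and $B(\theta)=P(\theta)Z$. Then $\|P_0^\perp Z\|\le\theta\|\Delta\|$ and $\|P_1^\perp Z\|\le(1-\theta)\|\Delta\|$. Since $B^{(j)}=P^{(j)}Z+jP^{(j-1)}\Delta$, Lemma 2.1 gives

$$\|B^{(j)}\|\le(\tfrac12\pi^j+j\pi^{j-1})\|\Delta\|\le j\pi^j\|\Delta\|.\qquad∎$$

The next lemma uses the monotonicity of the Rayleigh quotient along geodesics toward a dominant subspace; cf. [1].

**Lemma 2.3.** *Let $B$ be any matrix, $X$ a rank-$r$ truncated SVD of $B$, and $Y_0\in\mathcal M_{\le r}$. There is a path in $\mathcal M_{\le r}$ from $Y_0$ to $X$, of length at most $\frac52\|Y_0-B\|$, along which the distance to $B$ does not increase.*

We call it the *descent path for $B$*, and always traverse it at constant speed.

*Proof.* Choose $P_0$ of rank $r$ with $P_0Y_0=Y_0$. Write $X=P_1B$, where $P_1$ projects onto $r$ leading left singular vectors. Put $a=\|P_0B-Y_0\|$ and $b=\|P_0^\perp B\|$, so that $a^2+b^2=\|Y_0-B\|^2$.

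First follow the segment from $Y_0$ to $P_0B$. It lies in $\mathcal M_{\le r}$, has length $a$, and approaches $B$. Then follow $P(\theta)B$. Since $\|P_1^\perp B\|\le b$, this part has length at most $\pi b/\sqrt2$ by Lemma 2.1. The total is at most $(1+\pi^2/2)^{1/2}\|Y_0-B\|\le\frac52\|Y_0-B\|$.

The range of $P_1$ is invariant under $BB^T$, so

$$\|P(\theta)B\|^2=\sum_i\Big(\cos^2((1-\theta)\varphi_i)\|B^Tu_i\|^2+\sin^2((1-\theta)\varphi_i)\|B^Tv_i\|^2\Big).$$

This is nondecreasing because $\|B^Tu_i\|\ge\sigma_r(B)\ge\|B^Tv_i\|$. Thus $\|B-P(\theta)B\|$ is nonincreasing. ∎

### 2.3. Exchange of an interpolation node

Let $s_0<\dots<s_k$ and $X(s_j)\in\mathcal M_{\le r}$. Let $Q^-$ and $Q^+$ be the polynomials of degree at most $k-1$ that interpolate the first $k$ and the last $k$ of these values. Both have rank at most $kr$ for all $t$, and

$$Q^+-Q^-=\omega G,\qquad\omega(t)=\prod_{j=1}^{k-1}(t-s_j),\qquad G=(s_k-s_0)\,X[s_0,\dots,s_k].\tag{2.1}$$

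Blending them linearly would raise the rank to $(k+1)r$. This can be avoided.

**Lemma 2.4.** *There is a $C^\infty$ path $\Gamma$ with $\Gamma(0)=0$, $\Gamma(1)=G$, and $\|\Gamma^{(j)}(\theta)\|\le(1+j\pi^j)\|G\|$ for $j\ge1$, such that*

$$Q^-(t)+\omega(t)\Gamma(\theta)\in\mathcal M_{\le kr}\qquad\text{for all }t\in\mathbb R,\ 0\le\theta\le1.$$

*Proof.* Let $R$ project orthogonally onto the sum of the ranges of $X(s_1),\dots,X(s_{k-1})$. Its rank is at most $(k-1)r$. The polynomials $R^\perp Q^\pm$ vanish at $s_1,\dots,s_{k-1}$. Hence $R^\perp Q^-=\omega B_0$ and $R^\perp Q^+=\omega B_1$, where

$$B_0=R^\perp X(s_0)/\omega(s_0),\qquad B_1=R^\perp X(s_k)/\omega(s_k)$$

lie in $\mathcal M_{\le r}$ and $B_1-B_0=R^\perp G$. With the path of Lemma 2.2, put $\Gamma(\theta)=\theta RG+B(\theta)-B_0$. The end values and the derivative bounds follow at once, and

$$Q^-+\omega\Gamma(\theta)=R(Q^-+\theta\omega G)+\omega B(\theta)$$

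has rank at most $(k-1)r+r$. ∎

## 3. Three examples

The examples show what no approximation can achieve. They extend to larger matrices by padding with zeros, since passing to a leading block increases neither rank, error, nor derivatives.

*First example.* This is a single crossing,

$$A(t)=\operatorname{diag}(2I_{r-1},\,1-t,\,1+t),\qquad |t|\le a=6\delta.$$

**Proposition 3.1.** *Let $0<\delta\le1/48$. Every absolutely continuous curve $Y$ in $\mathcal M_{\le r}$ with $\|Y(t)-A(t)\|\le(1+\delta)d(t)$ for all $t$ satisfies $\|\dot Y\|_\infty\ge\|\dot A\|_\infty/(68\delta)$.*

*Proof.* At $t=\pm a$, choose a unit vector $y$ with $y^TY=0$. Then $A-Y=yy^TA+F$ with $y^TF=0$. Let $y_*$ be the component of $y$ at the diagonal entry $1-a$. The other diagonal entries are at least $1+a$, so

$$(1-a)^2+4a(1-y_*^2)+\|F\|^2\le\|A-Y\|^2\le(1-a)^2+3\delta.$$

Thus $1-y_*^2\le\frac18$ and $\|F\|\le\frac14$. The last diagonal entry of $Y$ is $(1+t)(1-y_{r+1}^2)-F_{r+1,r+1}$. It is at most $\frac38$ at $t=-a$ and at least $\frac58$ at $t=a$. Hence $\|\dot Y\|_\infty\ge1/(48\delta)$, while $\|\dot A\|=\sqrt2$. ∎

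*Second example.* For $0<h<1/k$ and $|t|\le1$, let

$$A(t)=\operatorname{diag}(p_1(t),\dots,p_k(t))\otimes I_r,\qquad p_i(t)=\prod_{1\le j\le k,\ j\ne i}(t-jh).$$

All derivatives of $A$ are bounded independently of $h$, and $A^{(k)}=0$.

**Proposition 3.2.** *If $Y\in W^{k,\infty}$ has rank less than $kr$ and $\|Y(t)-A(t)\|\le Cd(t)$ for all $t$, with any constant $C$, then $\|Y^{(k)}\|_\infty\ge(k-1)!/h$.*

*Proof.* At $t=h,\dots,kh$ the matrix $A$ has rank $r$, so $Y-A$ vanishes there. The interpolation error formula gives $\|Y(0)-A(0)\|\le h^k\|Y^{(k)}\|_\infty$. But $Y(0)$ is singular, and the smallest singular value of $A(0)$ is $(k-1)!\,h^{k-1}$. ∎

*Third example.* The obstruction is not caused only by zeros of $d$. Let $k\ge2$ and $n=kr$, and let $S$ be the Kronecker product of the $k\times k$ nilpotent Jordan block with $I_r$. For $\Lambda\ge2$ put $b=\Lambda^{-n-k}$, $\eta=b/\Lambda$, and

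$$A(t)=\sum_{j=0}^{k-1}\eta^{k-1-j}(t+b)^jS^j=\eta^k\big(\eta I-(t+b)S\big)^{-1},\qquad0\le t\le1.$$

Again $A^{(k)}=0$, and all derivatives are bounded independently of $\Lambda$. Put

$$\varepsilon=\eta^k/b,\qquad\gamma=\frac1{(k-1)n+k^2},\qquad\text{so that}\quad\Lambda=\varepsilon^{-\gamma},\quad b^k=\varepsilon\Lambda^{-n}.$$

**Proposition 3.3.** *We have $\max d\le2\sqrt n\,\varepsilon$. There is $c=c(k,r)>0$ such that, for small $\varepsilon$, every $Y\in W^{k,\infty}$ of rank less than $kr$ satisfies*

$$\|Y-A\|_\infty\ge c\,\varepsilon^{1-\gamma}\qquad\text{or}\qquad\|Y^{(k)}\|_\infty\ge c\,\varepsilon^{-\gamma}.$$

*Proof.* (a) The matrix $S$ has $n-r$ singular values equal to $1$. Hence $A(t)^{-1}$ has $n-r$ singular values of size at least $\eta^{-k}(b-\eta)\ge1/(2\varepsilon)$. This bounds $d$.

(b) Suppose that $\|Y-A\|_\infty\le K\varepsilon$ and $\|Y^{(k)}\|_\infty\le K$ with $K=c\Lambda\ge1$. Below, $C$ depends only on $k$ and $r$. We use that a polynomial of bounded degree is bounded at $-b$ by $C$ times its maximum on $[0,b]$, which follows by scaling.

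Let $Q$ be the Taylor polynomial of degree $k-1$ of $E=Y-A$ at $0$. On $[0,b]$ we have

$$\|E-Q\|\le Kb^k=K\varepsilon\Lambda^{-n},\qquad\|Q\|\le2K\varepsilon,\qquad\|A^{-1}\|_2\le3/\varepsilon.$$

Since $A^{-1}$ is affine in $t$, the function $p=\det(I+A^{-1}Q)$ is a polynomial of degree at most $kn$. Comparison with $\det(I+A^{-1}E)=0$ gives

$$|p|\le CK^{n-1}\cdot K\Lambda^{-n}=Cc^n\quad\text{on }[0,b].$$

Therefore $|p(-b)|\le Cc^n$.

(c) On the other hand, $A(-b)^{-1}=I/(\Lambda\varepsilon)$ and $\|Q(-b)\|\le CK\varepsilon$. Thus $p(-b)$ is the determinant of a matrix within $Cc$ of $I$. For small $c$ this contradicts (b). ∎

## 4. Selection of interpolation nodes

We shall interpolate the best approximations $X(s)$ at suitable nodes. The nodes must be sparse enough that the irregular errors $X(s)-A(s)$ have bounded divided differences. They must also be placed so that the interpolation error is small wherever $d$ is small. One extremal problem achieves both.

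Given a finite set $N$, a point $t$, and $\lambda\ge1$, call a $k$-point subset $W\subset N$ *$\lambda$-near to $t$* if

$$|t-s|\le\lambda|t-s'|\qquad\text{for all }s\in W,\ s'\in N\setminus W.$$

The Lagrange polynomials of $W$ are denoted by $\ell_s$, $s\in W$.

**Lemma 4.1.** *For every continuous $w:[0,T]\to(0,\infty)$ there is a finite set $N\subset[0,T]$ of at least $k$ nodes with the following properties.*

(i) *Any distinct nodes $s_0,\dots,s_k$ satisfy $w(s_0)\le\prod_{j=1}^k|s_0-s_j|$.*

(ii) *If $t\in[0,T]$ and $W\subset N$ is $\lambda$-near to $t$, then*

$$\prod_{s\in W}|t-s|\le(2\lambda)^kw(t),\qquad|\ell_s(t)|\,w(s)\le(2\lambda)^{k+1}w(t)\quad(s\in W).$$

*Proof.* (a) For $N=\{t_1<\dots<t_M\}$ with $M\ge k$, define

$$\Phi(N)=\frac{\prod_{0<j-i\le k}(t_j-t_i)}{\prod_iw(t_i)}.$$

For fixed $M$ this extends continuously, by zero, to coinciding nodes, and so it has a positive maximum. For $M>k$, the bound $\sum_i(t_{i+j}-t_i)\le kT$, valid for $j\le k$, and the inequality of arithmetic and geometric means give

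$$\Phi(N)\le(\min w)^{-M}\prod_{j=1}^k\Big(\frac{kT}{M-j}\Big)^{M-j}.$$

This tends to zero as $M\to\infty$. We can therefore choose $N$ to maximize $\Phi$ among all finite sets of at least $k$ points.

(b) Let $N'$ be any such set, and let $\rho_{N'}(t)$ be the product of the distances from $t$ to its $k$ nearest points in $N'$. We claim that for $t\notin N'$,

$$2^{-k}\,\frac{\rho_{N'}(t)}{w(t)}\le\frac{\Phi(N'\cup\{t\})}{\Phi(N')}\le\frac{\rho_{N'}(t)}{w(t)}.\tag{4.1}$$

Let $a_1\le a_2\le\dots$ and $b_1\le b_2\le\dots$ be the distances from $t$ to the points on its left and on its right, with the value $\infty$ once the points run out. Inserting $t$ adds to the numerator of $\Phi$ the finite factors among $a_1,\dots,a_k,b_1,\dots,b_k$. It removes the finite factors $a_i+b_{k+1-i}$, which belong to the pairs whose index distance rises from $k$ to $k+1$. Since $N'$ has at least $k$ points, one of $a_i$ and $b_{k+1-i}$ is finite for each $i$. Thus

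$$\frac{\Phi(N'\cup\{t\})}{\Phi(N')}=\frac1{w(t)}\prod_{i=1}^k\Big(\frac1{a_i}+\frac1{b_{k+1-i}}\Big)^{-1}.$$

The $i$th factor lies between $\frac12\min(a_i,b_{k+1-i})$ and $\min(a_i,b_{k+1-i})$. If the $k$ smallest distances are $a_1,\dots,a_q,b_1,\dots,b_{k-q}$, then this minimum is $a_i$ for $i\le q$ and $b_{k+1-i}$ for $i>q$. The product of the minima is therefore $\rho_{N'}(t)$, which proves (4.1).

(c) The value $\Phi(N)$ cannot be increased by inserting, deleting, or exchanging a node. By (4.1), insertion gives

$$\rho_N(t)\le2^kw(t)\qquad(t\notin N).\tag{4.2}$$

If $N$ has more than $k$ points, deletion of $s\in N$ and its exchange for $t\notin N$ give

$$w(s)\le\rho_{N\setminus\{s\}}(s),\qquad\frac{\rho_{N\setminus\{s\}}(t)}{w(t)}\le2^k\,\frac{\rho_{N\setminus\{s\}}(s)}{w(s)}.\tag{4.3}$$

The first inequality in (4.3) implies (i).

(d) If $t\in N$ in (ii), then $t\in W$ and the claims are trivial. Let $t\notin N$. Pairing the points of $W$ that are not among the $k$ nearest with the nearest points missing from $W$ shows that

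$$\prod_{s\in W}|t-s|\le\lambda^k\rho_N(t).\tag{4.4}$$

With (4.2), this is the first bound in (ii).

If $N=W$, then $|\ell_s(t)|w(s)/w(t)$ is the factor by which $\Phi$ changes when $s$ is exchanged for $t$, so it is at most $1$. Otherwise, let $s^*$ be a point of $N\setminus W$ nearest to $t$. The set $W^*=(W\setminus\{s\})\cup\{s^*\}$ is $\lambda$-near to $t$ within $N\setminus\{s\}$. By the argument for (4.4) and by (4.3),

$$\prod_{s'\in W^*}|t-s'|\le\lambda^k\rho_{N\setminus\{s\}}(t)\le(2\lambda)^k\frac{w(t)}{w(s)}\prod_{s'\in W^*}|s-s'|.$$

Since $|s-s^*|\le(1+\lambda)|t-s^*|\le2\lambda|t-s^*|$, the second bound follows. ∎

## 5. Approximation properties

### 5.1. Quasi-optimality with $k$ bounded derivatives

The following is the main result. By Propositions 3.2 and 3.3, its rank cannot be lowered.

**Theorem 5.1.** *For every $k\ge1$ and every $A\in W^{k,\infty}([0,T];\mathbb R^{m\times n})$ there is $Y\in W^{k,\infty}$ such that, for all $t\in[0,T]$,*

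$$\operatorname{rank}Y(t)\le kr,\qquad\|Y(t)-A(t)\|\le C_k\,d(t),\qquad\|Y^{(k)}\|_\infty\le C_k\|A^{(k)}\|_\infty.$$

*The constant depends only on $k$. If $d$ has no zero, $Y$ can be taken in $C^\infty$.*

*Proof.* (a) Choose $\mu>0$ with $\mu\ge\|A^{(k)}\|_\infty$, and $\eta\ge0$ such that $w=(d+\eta)/\mu$ is positive. Let $t_1<\dots<t_M$ be the nodes of Lemma 4.1. For $1\le i\le M-k+1$, put $W_i=\{t_i,\dots,t_{i+k-1}\}$, and let $Q_i$ be the polynomial of degree at most $k-1$ that interpolates $X$ on $W_i$. It has rank at most $kr$.

For $i\le M-k$, put $L_i=t_{i+k}-t_i$ and write $Q_{i+1}-Q_i=\omega_iG_i$ as in (2.1). Split $X=A+(X-A)$, where $\|X(s)-A(s)\|\le\mu w(s)$. Then (1.4) and Lemma 4.1(i) give

$$\|G_i\|\le L_i\Big(\frac\mu{k!}+(k+1)\mu\Big)\le(k+2)\mu L_i.\tag{5.1}$$

(b) We pass from $Q_i$ to $Q_{i+1}$ on an interval $J_i$. These intervals must be disjoint to keep the rank at $kr$, and their lengths must be comparable to $L_i$, however irregular the nodes are.

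Let $\xi_i$ be the mean of $W_i$, a Greville abscissa in the language of splines. Then $\xi_{i+1}-\xi_i=L_i/k$. Take $J_i$ to be the middle third of $[\xi_i,\xi_{i+1}]$. The $J_i$ are disjoint and ordered, and

$$|J_i|=\frac{L_i}{3k},\qquad J_i\subset\Big[t_i+\frac{L_i}{3k},\ t_{i+k}-\frac{L_i}{3k}\Big].\tag{5.2}$$

Fix a $C^\infty$ function $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$, and let $\chi_i$ be its affine rescaling to $J_i$. With $\Gamma_i$ from Lemma 2.4, define

$$Y(t)=Q_i(t)+\omega_i(t)\,\Gamma_i(\chi_i(t))\qquad(t\in J_i).\tag{5.3}$$

Put $Y=Q_i$ between $J_{i-1}$ and $J_i$, and use the first and last polynomials up to the ends of $[0,T]$. If $M=k$, put $Y=Q_1$. Then $Y$ is $C^\infty$ and has rank at most $kr$.

(c) Outside the $J_i$ we have $Y^{(k)}=0$. On $J_i$ we have $\omega_i^{(k)}=0$ and, for $1\le j\le k$,

$$|\omega_i^{(k-j)}|\le C_kL_i^{j-1},\qquad\|(\Gamma_i\circ\chi_i)^{(j)}\|\le C_kL_i^{-j}\|G_i\|.$$

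The product rule and (5.1) yield $\|Y^{(k)}\|_\infty\le C_k\mu$.

(d) Let $t$ lie between the left end of $J_{i-1}$ and the right end of $J_i$, where a missing interval is replaced by the corresponding end of $[0,T]$. By (5.2), $t_{i-1}<t<t_{i+k}$ as far as these nodes exist, and for $s\in W_i$,

$$|t-s|\le\max(t_{i+k}-t,\,L_i)\le3k\,(t_{i+k}-t),$$

$$|t-s|\le\max(t-t_{i-1},\,L_{i-1})\le3k\,(t-t_{i-1}).$$

So $W_i$ is $3k$-near to $t$. The interpolation error formula and Lemma 4.1(ii) give

$$\|Q_i(t)-A(t)\|\le\frac\mu{k!}\prod_{s\in W_i}|t-s|+\mu\sum_{s\in W_i}|\ell_s(t)|w(s)\le C_k(d(t)+\eta).$$

On $J_i$ this holds for both $Q_i$ and $Q_{i+1}$. There, Lemma 2.4 also gives

$$\|Y(t)-Q_i(t)\|\le(1+\pi)\,|\omega_i(t)|\,\|G_i\|=(1+\pi)\|Q_{i+1}(t)-Q_i(t)\|.$$

Hence $\|Y(t)-A(t)\|\le C_k(d(t)+\eta)$ on all of $[0,T]$.

(e) If $d>0$ and $A^{(k)}\ne0$, take $\eta=0$ and $\mu=\|A^{(k)}\|_\infty$. Otherwise let $\eta$ and $\mu$ decrease to these values. The resulting curves and their $k$th derivatives are uniformly bounded, so a subsequence converges in $C^{k-1}$. The limit inherits both bounds and lies in the closed set $\mathcal M_{\le kr}$. If $A^{(k)}=0$, it is a polynomial. ∎

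### 5.2. One derivative: causal approximation with factor $1+\delta$

For $k=1$ the error can be brought arbitrarily close to the optimum, without looking ahead.

**Theorem 5.2.** *Let $0<\delta\le1$. There is a causal rule that assigns to every absolutely continuous $A$ an absolutely continuous curve $Y$ in $\mathcal M_{\le r}$ with*

$$\|Y(t)-A(t)\|\le(1+\delta)\,d(t)\ \text{ for all }t,\qquad\|\dot Y(t)\|\le\frac{130}\delta\|\dot A(t)\|\ \text{ for almost all }t.$$

*Proof.* (a) Reparametrization by the arc length $\int_0^t\|\dot A\|$ is causal. We may therefore assume that $A$, and hence $d$, is $1$-Lipschitz, and must find a $130/\delta$-Lipschitz $Y$. Fix a choice of truncated SVDs and descent paths, and put $\alpha=\delta/18$.

Call $s$ a *node* if $d(s)>0$ and $s\in2^j\mathbb Z$ for some integer $j$ with $2^j\ge\alpha d(s)$. Two nodes $s<s'$ are multiples of the smaller of their two powers of $2$. Thus $s'-s\ge\alpha(d(s)-(s'-s))$, and so

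$$s'-s\ge\tfrac12\alpha d(s).\tag{5.4}$$

In particular, the nodes are locally finite in $\{d>0\}$.

Let $t>0$ and $d(t)>0$. Choose $2^j\in[2\alpha d(t),4\alpha d(t))$, and let $s$ be the largest multiple of $2^j$ below $t$. Then $0<d(s)\le2d(t)$, so $s$ is a node. Hence there is a last node $t^-<t$, and

$$t-t^-<4\alpha d(t).\tag{5.5}$$

(b) Where $d=0$, put $Y=A$. From a node $s>0$, let $Y$ run in time $\frac12\alpha d(s)$ along the descent path for $A(s)$ from $X(s^-)$ to $X(s)$, and then rest until the next node. By (5.4) there is time to do so. If $0$ is a node, let $Y$ rest at $X(0)$ until the next one. This defines $Y$ causally at all times.

(c) By (5.5), $\|X(s^-)-A(s)\|\le(1+8\alpha)d(s)$ at each node $s>0$. If $d(t)>0$ and $s$ is the last node in $[0,t]$, then Lemma 2.3 and (5.5) give

$$\|Y(t)-A(t)\|\le(1+8\alpha)d(s)+(t-s)\le(1+16\alpha+32\alpha^2)\,d(t)\le(1+\delta)\,d(t).$$

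On $\{d>0\}$ the curve $Y$ is continuous, with speed at most $5(1+8\alpha)/\alpha\le130/\delta$. If $d(t_0)=0$, then for every $t$,

$$\|Y(t)-Y(t_0)\|\le2d(t)+|t-t_0|\le3|t-t_0|.$$

Hence $Y$ is $130/\delta$-Lipschitz throughout. ∎

### 5.3. Approximation from increments

The rule above needs SVDs of the full matrix. They can be replaced by the linear sketches of [4, 11, 18]. Let $\Omega\in\mathbb R^{n\times4p}$, $\Psi\in\mathbb R^{m\times16p}$, and $\Theta\in\mathbb R^{n\times p}$ be independent standard Gaussian matrices, drawn independently of $A$. The sketches

$$A(t)\Omega,\qquad\Psi^TA(t),\qquad A(t)\Theta\tag{5.6}$$

are obtained from their initial values by integrating the corresponding products with $\dot A$. They take $O((m+n)p)$ storage.

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. Let $A$ be Lipschitz continuous with a known bound $\mu>0$ for $\|\dot A\|_\infty$. Let $0<\delta\le1$, $\varepsilon>0$, and $p\ge Cr/\delta^2$. From (5.6) one can compute causally a Lipschitz curve $Y$ in $\mathcal M_{\le r}$ such that, with probability at least $1-6(1+40\mu T/\varepsilon)e^{-p/8}$,*

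$$\|Y(t)-A(t)\|\le(1+\delta)\,d(t)+\varepsilon\ \text{ for all }t\in[0,T],\qquad\|\dot Y\|_\infty\le C\mu/\delta.$$

*Proof.* Rescale time so that $\mu=1$, and put $\alpha=\delta/40$ and $\tau=\varepsilon/40$. We write $C$ for absolute constants.

(a) Let $G$ be an $a\times b$ standard Gaussian matrix and $H$ a fixed matrix. Each of the following standard bounds fails with probability at most $e^{-p/8}$; see [5], [11, section 10], and [16]:

- $\sigma_{\min}(G)\ge\sqrt a-\sqrt b-\frac12\sqrt p$, if $a\ge b$;
- $\|GH\|_2\le\|H\|+(\sqrt a+\frac12\sqrt p)\|H\|_2$;
- $\|GH\|\ge\frac12\sqrt p\,\|H\|$, if $a=p$;
- $\|GH\|\le2\sqrt p\,\|H\|$, if $a=p$.

Fix $t$. Let $U$ be an orthonormal basis of the range of $A\Omega$. Define $\hat A=U(\Psi^TU)^+\Psi^TA$, a rank-$r$ truncated SVD $\hat X$ of $\hat A$, and $\hat d=\|(A-\hat X)\Theta\|/\sqrt p$. All three are computable from (5.6).

Let $V$ contain the leading $\min(p,m,n)$ right singular vectors of $A$, and put $E=A-AVV^T$. For $p\ge2r$ we have $\|E\|\le d$ and $\|E\|_2\le d\sqrt{2/p}$. The first two bounds give $\|(V^T\Omega)^+\|_2\le2/\sqrt p$ and $\|E\Omega\|_2\le Cd$. Therefore

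$$H:=(I-UU^T)A=(I-UU^T)\big(E-E\Omega(V^T\Omega)^+V^T\big)$$

satisfies $\|H\|_2\le Cd/\sqrt p$ and $\|H\|\le Cd$.

Now condition on $\Omega$ and apply the same two bounds to $\Psi^TU$ and $\Psi^TH$. Since $A-\hat A=H-U(\Psi^TU)^+\Psi^TH$, and the last term has rank at most $4p$, we obtain

$$\|A-\hat A\|_2\le Cd/\sqrt p\le\alpha d/\sqrt{2r},\qquad\|A-\hat A\|\le Cd.\tag{5.7}$$

(b) Let $Z,Z'\in\mathcal M_{\le r}$ satisfy $\|Z-\hat A\|\le\|Z'-\hat A\|$. As $Z-Z'$ has rank at most $2r$,

$$\|Z-A\|^2-\|Z'-A\|^2\le2\langle Z-Z',\hat A-A\rangle\le2\alpha d\,\big(\|Z-A\|+\|Z'-A\|\big).$$

Hence

$$\|Z-A\|\le\|Z'-A\|+2\alpha d.\tag{5.8}$$

In particular $\|\hat X-A\|\le(1+2\alpha)d$. The last two bounds in (a), applied to $\Theta^T$, then give $d/2\le\hat d\le4d$. We have used six events. With the stated probability they all hold at all multiples of $\tau$ in $[0,T]$, which we now assume.

(c) Put $t_0=0$ and $t_{i+1}=t_i+h_i$, where $h_i$ is the least positive multiple of $\tau$ with $h_i\ge\alpha\hat d(t_i)$. Let $Y=\hat X(0)$ on $[0,t_1]$. On $[t_i,t_{i+1}]$, $i\ge1$, let $Y$ follow the descent path for $\hat A(t_i)$ from $\hat X(t_{i-1})$ to $\hat X(t_i)$.

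With $g=\alpha d+\tau$ we have $g(t_i)/3\le h_i\le4g(t_i)$. Since $g$ is $\alpha$-Lipschitz, both $g(t_{i-1})$ and $g(t_i)$ are at most $2g(t)$ for $t\in[t_i,t_{i+1}]$. Lemma 2.3 and (5.8) yield

$$\begin{aligned}\|Y(t)-A(t)\|&\le h_i+2g(t_i)+\|\hat X(t_{i-1})-A(t_i)\|\\&\le d(t)+2(h_i+h_{i-1})+2g(t_i)+2g(t_{i-1})\le d(t)+40g(t).\end{aligned}$$

This is the error bound. On $[0,t_1]$ it holds with the terms of index $i-1$ omitted. By (5.7) and Lemma 2.3, the speed on $[t_i,t_{i+1}]$ is at most $C(d(t_i)+g(t_i))/h_i\le C/\delta$. ∎

## 6. Extensions

### 6.1. A stabilized dynamical approximation

Descent paths can be used as corrections to (1.2), applied only when needed. Let $A$ be continuously differentiable with $d>0$ on $[0,T]$, let $0<\delta\le1$, and start from $Y(0)=X(0)$. Let $Y$ solve (1.2) while it has rank $r$, and keep it constant otherwise. When $\|Y-A\|$ reaches $(1+\delta/2)d$ at a time $s$, follow the descent path for $A(s)$ while $A$ covers the arc length $\delta d(s)/10$. Then resume.

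During a correction, the error is at most $(1+0.6\delta)d(s)$ and $d\ge(1-0.1\delta)d(s)$. At its end, the error is at most $(1+0.1\delta)d(s)<(1+\delta/2)d$. There are finitely many corrections, since $\min d>0$. Hence

$$\|Y-A\|\le(1+\delta)\,d,\qquad\|\dot Y\|\le38\,\delta^{-1}\|\dot A\|\qquad\text{on }[0,T].$$

This removes the jumps caused by the restarts in [14, section 3]. Unlike the stabilization in [14, section 6.2], it does not need the error to be small relative to $\sigma_r$.

### 6.2. Causal approximation with $k$ derivatives

If a uniform error bound suffices, rank $kr$ can be reached causally for every $k$. Suppose that positive bounds $\varepsilon\ge\max d$ and $\mu\ge\|A^{(k)}\|_\infty$ are known, together with the first $k-1$ derivatives of $A$ at $0$. Put $h=(\varepsilon/\mu)^{1/k}$ and assume $kh\le T$.

Take the nodes $t_i=(i-1)h$. For $i>k$ use the value $X(t_i)$. For $i\le k$ use a truncated SVD of the Taylor polynomial of $A$ at $0$, evaluated at $t_i$. All these values are within $C_k\varepsilon$ of $A(t_i)$, so $\|G_i\|\le C_k\mu h$ by (1.4).

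Put $Y=Q_1$ on $[0,t_{k+1}]$, and use (5.3) with $J_i=[t_{i+k},t_{i+k+1}]$. The nodal values are then known when they are needed, and the nodes in use lie within $(k+1)h$ of $t$. The interpolation error formula and the product rule give

$$\operatorname{rank}Y\le kr,\qquad\|Y-A\|_\infty\le C_k\varepsilon,\qquad\|Y^{(k)}\|_\infty\le C_k\mu.$$

By Proposition 3.3, the rank is optimal here as well.

### 6.3. Structured matrices and tensors

The proof of Theorem 5.1 uses the matrix structure only in Lemma 2.4. Replacing that lemma by $\Gamma(\theta)=\theta G$ proves the following.

**Theorem 6.1.** *Let $\Sigma$ be a nonempty closed subset of a finite-dimensional normed space, and let $A\in W^{k,\infty}$ be a curve in that space, defined on $[0,T]$. There is $Y\in W^{k,\infty}$, with values in the closure of the affine combinations of $k+1$ elements of $\Sigma$, such that in the given norm*

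$$\|Y(t)-A(t)\|\le C_k\operatorname{dist}(A(t),\Sigma)\ \text{ for all }t,\qquad\|Y^{(k)}\|_\infty\le C_k\|A^{(k)}\|_\infty.$$

This covers low-rank matrices with a linear structure, such as Hankel matrices, and the Tucker and tensor train formats. Their ranks are multiplied by $k+1$, and the constant does not depend on the order of the tensor.

### 6.4. Small remainders and matrix differential equations

Let $k\ge2$, $\varepsilon=\max d$, and $\mu=\|A^{(k)}\|_\infty$. Apply the Landau–Kolmogorov inequality

$$\|\dot f\|_\infty\le C_k\big(h^{-1}\|f\|_\infty+h^{k-1}\|f^{(k)}\|_\infty\big),\qquad0<h\le T,$$

to $f=Y-A$ with $Y$ from Theorem 5.1. Optimizing over $h$ gives

$$\|\dot Y-\dot A\|_\infty\le C_k\big(\varepsilon^{1-1/k}\mu^{1/k}+\varepsilon/T\big).\tag{6.1}$$

Pointwise approximability thus implies a splitting of $A$ into a smooth curve of rank at most $kr$ and a remainder with small derivative, of the kind assumed in [14, section 5.2]. It does not imply the lower bound on the singular values that is also assumed there.

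If $\dot A=F(A)$ and $F$ has Lipschitz constant $L$, then the defect $\|\dot Y-F(Y)\|$ is at most the right-hand side of (6.1) plus $C_kL\varepsilon$. This provides a smooth low-rank comparison curve for an unknown solution, but not a method for computing it.

## 7. Conclusions and outlook

For matrices depending on one parameter, quasi-optimal accuracy and $k$ bounded derivatives can always be combined at rank $kr$, and in general at no smaller rank. One derivative costs no rank at all. It can be had causally, through all crossings, with an error arbitrarily close to that of the truncated SVD.

For $k\ge2$, our constants $C_k$ are large and have not been optimized. We do not know whether the error factor can then be reduced to $1+\delta$, or whether the pointwise bound of Theorem 5.1 can be reached causally. For tensor formats, the exact rank factor remains to be decided between $k$ and $k+1$.
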